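# Minimum information loss estimation under directional contamination

Claude

*Autonomous unpublished manuscript*

## Abstract

Known high-breakdown estimates of the centre of $n$ covariance or cross-spectrum matrices of order $p$ rely on a majority of the matrices being clean. Here every matrix may be damaged: each may be inflated without bound along one subspace and deflated along another. Contamination is measured by how much these subspaces overlap, and replacement of whole matrices is a special case. For the log-determinant mean, which minimizes a pairwise information loss, we determine exactly which patterns of subspaces cause breakdown. At positive definite samples its symmetric version has directional breakdown point $1/2$. For the trimmed estimates of Lind, Wiens and Yohai, and for the Riemannian median, the value is at most $\lceil n/p\rceil/n$. When the overlap, measured by orthogonal projections in standardized coordinates, is a fraction $\varepsilon<1/2$, contamination multiplies the error bound by $1/(1-2\varepsilon)$ in every dimension. In the limit of large $n$ and $p$, no estimator has a smaller factor.

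*Keywords:* Breakdown; Cross-spectrum matrix; Directional contamination; Log-determinant mean; Minimax bias

## 1. Introduction and Summary

Artefacts in multichannel recordings often occupy only a few directions. A loose electrode affects one channel, and an eye movement adds a signal of low spatial rank. In a study of many participants every recording may contain some such fault, although the faults differ from person to person. When the recordings are summarized by cross-spectrum matrices $S_1,\dots,S_n$, there is then no clean subsample to be found.

Lind, Wiens and Yohai (2012), henceforth LWY, estimate the centre of such a sample by averaging $h\ge n/2$ selected members. Their Theorems 2 and 5 state that the resulting TMIL and MILD estimates have replacement breakdown point at least

$$(n-h-v)/n, \tag{1}$$

where $v$ is the number of singular members. The argument of their Lemma 1 shows that no scale equivariant estimator exceeds $\lceil (n-v)/2\rceil/n$ at samples whose $v$ singular members are zero. At positive definite samples the Riemannian median also has breakdown point $1/2$ (Fletcher et al., 2009; Chau et al., 2019). So the fraction $1/2$ cannot be raised, but the class of contaminations to which it applies can be greatly enlarged.

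In this article we attach to each matrix the subspaces along which it may be damaged, and count how often a typical direction of any subspace is hit. The results are as follows.

- Theorem 2 gives a necessary and sufficient condition for breakdown of a pairwise minimum information loss (PMIL) estimate, at every sample. It yields the bound (1) for the larger class of contaminations. With $h=(n-v)/2$ the estimate also reaches the upper bound of LWY.
- Theorem 3 bounds the bias uniformly in $n$ and $p$. The bound is minimax among all estimators, constant included, as $n,p\to\infty$.
- Proposition 1 shows that the earlier estimates tolerate a directional fraction of at most about $1/p$. Theorem 4 shows that, at positive definite samples and apart from boundary cases, no congruence equivariant estimator tolerates a strictly larger set of patterns than PMIL.

The estimate itself is not new. It is the log-determinant $\alpha$-divergence mean of Chebbi and Moakher (2012), and its symmetric case is the S-divergence mean of Sra (2016). Our contribution is its breakdown and bias theory.

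The closest earlier contamination model is the cellwise model for vector data (Alqallaf et al., 2009). There, affine equivariant covariance estimators break down at a fraction of about $1/p$ (see Hubert et al., 2026), and high breakdown is obtained by working in a known basis (Raymaekers and Rousseeuw, 2024). Our model needs no preferred basis. It covers many channel faults, though not arbitrary cellwise replacement; the difference is explained in Section 2.2. Proofs are collected in the Appendix.

## 2. The PMIL estimate

Matrices are $p\times p$ over $\mathbb F=\mathbb R$ or $\mathbb C$. A sample $\mathcal S=\{S_j\}_{j=1}^n$ consists of positive semidefinite Hermitian matrices, and is called positive definite if all its members are. Matrix inequalities are in the Loewner order. We write $P_W$ for the orthogonal projection on $W$, and $ch_{\min}$, $ch_{\max}$ for extreme eigenvalues. An estimator $T$ is *congruence equivariant* if $T(\{AS_jA^*\})=AT(\{S_j\})A^*$ for all invertible $A$. Errors are measured in the Thompson metric

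$$d(A,B)=\min\{x\ge0: e^{-x}B\le A\le e^{x}B\}.$$

LWY use the information loss $\Delta(S,\Sigma)=\operatorname{tr}(\Sigma^{-1}S)-\log|\Sigma^{-1}S|-p$. If the pair $S,\Sigma$ is summarized by $M=\gamma S+(1-\gamma)\Sigma$, the weighted loss is

$$\gamma\Delta(S,M)+(1-\gamma)\Delta(\Sigma,M)=\log|M|-(1-\gamma)\log|\Sigma|-\gamma\log|S|.$$

We sum this over the sample. The last term does not involve $\Sigma$, and dropping it allows singular members.

**Definition 1.** Fix a real number $h\in(0,n)$ and put $\gamma=h/n$. The PMIL estimate $\hat\Sigma$ is the minimizer, when one exists, of

$$g(\Sigma)=\sum_{j=1}^n\big\{\log|\gamma S_j+(1-\gamma)\Sigma|-(1-\gamma)\log|\Sigma|\big\},\qquad \Sigma>0 .$$

The stationary points of $g$ are the fixed points of

$$F(\Sigma)=\Big[\frac1n\sum_{j=1}^n\{\gamma S_j+(1-\gamma)\Sigma\}^{-1}\Big]^{-1}.$$

Existence and breakdown both depend on how much a family of subspaces overlaps.

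**Definition 2.** For subspaces $\mathcal W=\{W_j\}_{j=1}^n$ of $\mathbb F^p$, put

$$\mu(\mathcal W)=\max_{E\ne\{0\}}\frac{\sum_j\dim(E\cap W_j)}{\dim E},\qquad \nu(\mathcal W)=ch_{\max}\Big(\sum_jP_{W_j}\Big),$$

where $E$ runs over subspaces. We call $\mu(\mathcal W)$ the *multiplicity* of $\mathcal W$.

**Lemma 1.** *We have $\mu(\mathcal W)=\inf_A\nu(\{AW_j\})$, the infimum being over invertible $A$.*

This is a variant of scaling results of Barthe (1998), Forster (2002) and Bennett et al. (2008); a proof along their lines is included for completeness. Similar dimension conditions govern the existence of M-estimates of scatter (Kent and Tyler, 1991; Auderset et al., 2008).

### 2.1. Computing the PMIL estimate

**Algorithm 1.** Choose any $\Sigma_{(0)}>0$ and iterate $\Sigma_{(k+1)}=F(\Sigma_{(k)})$.

**Theorem 1.** *The estimate exists if and only if $\mu(\{\ker S_j\})<n-h$. It is then unique and congruence equivariant, and $d(\Sigma_{(k)},\hat\Sigma)\to0$ geometrically from every start. If the sample is positive definite, then*

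$$\Big(\frac1n\sum_jS_j^{-1}\Big)^{-1}\le\hat\Sigma\le\frac1n\sum_jS_j. \tag{2}$$

For positive definite samples, existence, uniqueness and the iteration go back to Chebbi and Moakher (2012); see also Sra (2016). Each step costs $O(np^3)$ operations, and no search over subsamples is needed.

### 2.2. Breakdown properties

**Definition 3.** A *pattern* is a pair $(\mathcal W,\mathcal Z)$ of families of $n$ subspaces. For $K\ge1$, a sample $\mathcal S^\dagger$ is a *$(\mathcal W,\mathcal Z,K)$-contamination* of $\mathcal S$ if, for every $j$,

$$u^*S_j^\dagger u\le K\,u^*S_ju\quad\text{for all }u\perp W_j, \tag{3a}$$

$$u^*S_j^\dagger u\ge K^{-1}\min_{z\in Z_j}(u+z)^*S_j(u+z)\quad\text{for all }u. \tag{3b}$$

An estimator $T$ *withstands* the pattern at $\mathcal S$ if, for each $K$, it is defined at all these contaminations and

$$\sup_{\mathcal S^\dagger}\big[\,ch_{\max}(T(\mathcal S^\dagger))+1/ch_{\min}(T(\mathcal S^\dagger))\,\big]<\infty .$$

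The *directional breakdown point* $\varepsilon^\ddagger(T,\mathcal S)$ is the least value of $\max\{\mu(\mathcal W),\mu(\mathcal Z)\}/n$ over the patterns that $T$ does not withstand.

Thus $S_j$ may be inflated arbitrarily along $W_j$, deflated arbitrarily along $Z_j$, and changed by a bounded factor otherwise. The minimum in (3b) is the shorted form of Anderson (1971). For positive definite matrices, (3b) is condition (3a) for the inverses, with $Z_j$ in place of $W_j$.

**Example.** In each of the following cases (3) holds with $K=1$.

(i) *Replacement.* Let $m$ members be replaced arbitrarily. Take $W_j=Z_j=\mathbb F^p$ for these, and $\{0\}$ for the others. Both multiplicities equal $m$. Hence the replacement breakdown point $\varepsilon^\dagger$ of LWY satisfies $\varepsilon^\dagger\ge\varepsilon^\ddagger$.

(ii) *Faulty channels.* In recording $j$, let the channels in a set $B_j$ be rescaled or mixed among themselves, and receive uncorrelated noise of any size. Take $W_j=Z_j$ to be the coordinate subspace of $B_j$. The multiplicity is the largest number of recordings in which any one channel is faulty.

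(iii) *Additive artefacts.* Let $S_j^\dagger=S_j+N_j$, where $N_j\ge0$ has range in a subspace $W_j$ of dimension $r_j$. Take $Z_j=\{0\}$. For almost every choice of the subspaces, $\mu(\mathcal W)\le\lceil\sum_jr_j/p\rceil$.

The estimator is never told the pattern. Our main result is the following.

**Theorem 2.** *Let $\mathcal S$ be any sample and $0<h<n$. The PMIL estimate withstands $(\mathcal W,\mathcal Z)$ at $\mathcal S$ if and only if*

$$\mu(\mathcal W)<h\qquad\text{and}\qquad\mu(\{Z_j+\ker S_j\})<n-h. \tag{4}$$

*In particular, if $\mathcal S$ has $v$ singular members, then*

$$\varepsilon^\dagger(\hat\Sigma,\mathcal S)\ \ge\ \varepsilon^\ddagger(\hat\Sigma,\mathcal S)\ \ge\ \frac{\min(h,\;n-h-v)}{n}. \tag{5}$$

For $h\ge n/2$ the right side of (5) is exactly (1), now valid for directional contamination. If $v<n$ and $h$ is fixed at $(n-v)/2$, then $\varepsilon^\dagger\ge\lceil(n-v)/2\rceil/n$, because $n\varepsilon^\dagger$ is an integer. This matches the upper bound of LWY. For $v=0$ and $h=n/2$ we get $1/2\le\varepsilon^\ddagger\le\lceil n/2\rceil/n$; this is the sense in which the breakdown point is $1/2$.

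Two limits of the result should be noted. First, (5), like (1), is informative only when enough members are non-singular. For samples of low rank, subsample methods can do better against replacement.

Second, some restriction such as (3b) is unavoidable. If one channel in each recording may be replaced by minus the sum of the others, all the matrices acquire a common null vector. The sample is then fixed by a congruence that changes determinants, so no congruence equivariant estimate can be positive definite. The upper bound on $\hat\Sigma$, whenever it exists, uses (3a) alone and so covers even this kind of fault.

### 2.3. Bias properties

We now bound the error uniformly over patterns. Let $\mathcal N_{K,\varepsilon}(I)$ be the set of all $(\mathcal W,\mathcal Z,K)$-contaminations of $\{I,\dots,I\}$ with $\nu(\mathcal W)\le n\varepsilon$ and $\nu(\mathcal Z)\le n\varepsilon$. Let $\mathcal N_{K,\varepsilon}(\Sigma)$ be its image under $S\mapsto\Sigma^{1/2}S\Sigma^{1/2}$.

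Here $K$ accounts for the spread of the clean matrices about $\Sigma$. For instance, the neighbourhood contains every sample in which all but $n\varepsilon$ members lie between $\Sigma/K$ and $K\Sigma$. The maximum bias of $T$ is

$$B(T;K,\varepsilon)=\sup_{\Sigma>0}\ \sup_{\mathcal S^\dagger\in\mathcal N_{K,\varepsilon}(\Sigma)}d\big(T(\mathcal S^\dagger),\Sigma\big).$$

**Theorem 3.** *Let $0<\varepsilon<1/2$.*

(a) *With $h=n/2$, for all $n$, $p$ and $K\ge1$,*

$$B(\hat\Sigma;K,\varepsilon)\le\log\frac{K}{1-2\varepsilon}.$$

(b) *For each $\eta>0$ there is $N=N(\varepsilon,\eta)$ such that, for all $n,p\ge N$, all $K\ge 1$ and every estimator $T$,*

$$B(T;K,\varepsilon)\ge\log\frac{K}{1-2\varepsilon}-\eta .$$

In (b), $T$ need not be equivariant and may depend on $K$ and $\varepsilon$. The PMIL estimate depends on neither, so it is asymptotically minimax for all their values at once. The median plays the same role for univariate location (Huber, 1964).

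The proof of (b) uses the two-point principle of Huber (1964) and He and Simpson (1993). Its new ingredient is a sample, built on a tree of coordinates, that lies in two neighbourhoods almost as far apart as (a) permits.

On clean data, the bias relative to the mean is controlled by (2). Consider i.i.d. complex Wishart matrices with mean $\Sigma$ and $L>p$ degrees of freedom. Then $E[S^{-1}]=L\Sigma^{-1}/(L-p)$, so almost surely all limit points of $\hat\Sigma$ lie between $(1-p/L)\Sigma$ and $\Sigma$.

## 3. Comparisons with other estimates

**Proposition 1.** *Let $\mathcal S$ be positive definite.*

(a) *If $T$ always returns the average of $h$ members, then $\varepsilon^\ddagger(T,\mathcal S)\le\lceil(n-h+1)/p\rceil/n$.*

(b) *If $|T|\ge\min_j|S_j|$ at all positive definite samples, then $\varepsilon^\ddagger(T,\mathcal S)\le\lceil n/p\rceil/n$.*

Part (a) applies to TMIL and MILD. Part (b) applies to every convex combination of the members, by concavity of $\log|\cdot|$. It also applies to the Riemannian median and to trimmed Riemannian means. Indeed, if $|T|<\min_j|S_j|$, then scaling $T$ up slightly reduces its Riemannian distance to every member.

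The next result shows that the region (4) cannot be extended by even one pattern beyond its boundary. The proof adapts the group argument of Davies and Gather (2005) to subspaces.

**Theorem 4.** *Let $T$ be congruence equivariant. Suppose that, at positive definite samples, it withstands all patterns with $\mu(\mathcal W)<h$ and $\mu(\mathcal Z)<n-h$. Then at no positive definite sample does it withstand any pattern with $\mu(\mathcal W)>h$ or $\mu(\mathcal Z)>n-h$.*

## 4. The case study design revisited

The EEG study of LWY has $n=68$ and $p=43$. We have not reanalysed those data, but the theorems can be evaluated for that design. Assume that the clean matrices are positive definite, and take $h=34$.

The PMIL estimate withstands the faults of Example (ii) when each channel is faulty in at most 33 participants. This allows 1419 of the 2924 channel recordings to be faulty. It also withstands 20 additive artefact sources in every participant, for almost every choice of their directions, since $\lceil68\cdot20/43\rceil=32$.

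In contrast, TMIL and MILD, with any $h\ge34$, break down when 35 participants each have one noisy channel, even if no channel is noisy twice. The Riemannian median breaks down under a pattern in which no channel is noisy more than twice.

## Appendix. Derivations

Under the congruence $S\mapsto ASA^*$, the map $F$ is equivariant, $W_j$ becomes $AW_j$, and $Z_j$ and $\ker S_j$ are mapped by $(A^*)^{-1}$. Conditions (3) and all multiplicities are preserved. We use this freely.

**Proof of Lemma 1.** Since $\dim(E\cap W_j)\le\operatorname{tr}(P_EP_{W_j})$, we have $\mu\le\nu$. As $\mu$ is invariant, it is at most the infimum.

Conversely, let $m>\mu=\mu(\mathcal W)$. Omit the zero subspaces, and let the columns of $B_j$ be a basis of $W_j$. For $X>0$ put

$$\varphi(X)=\sum_j\log|B_j^*XB_j|-m\log|X|+\operatorname{tr}X .$$

At a minimizer, $\sum_jB_j(B_j^*XB_j)^{-1}B_j^*=mX^{-1}-I$. Multiplying on both sides by $X^{1/2}$ gives $\sum_jP_{X^{1/2}W_j}=mI-X\le mI$. It therefore suffices to show that a minimizer exists.

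Take a minimizing sequence, with eigenvalues $x_1\ge\dots\ge x_p$. Pass to a subsequence along which the corresponding orthonormal eigenvectors converge to $e_1,\dots,e_p$. Put $E_i=\operatorname{span}(e_i,\dots,e_p)$, $E_{p+1}=\{0\}$, and

$$I_j=\{i:E_i\cap W_j\ne E_{i+1}\cap W_j\}.$$

Choosing a vector in $(E_i\cap W_j)\setminus E_{i+1}$ for each $i\in I_j$ gives a basis of $W_j$ in echelon form. So, in the basis $\{e_i\}$, the minor of $B_j$ on the rows $I_j$ is non-zero.

Let $y_i=\max(-\log x_i,0)$ and $y_0=0$; this is non-decreasing in $i$. By the Cauchy–Binet formula and summation by parts, eventually

$$\sum_j\log|B_j^*XB_j|+C\ \ge\ -\sum_j\sum_{i\in I_j}y_i\ =\ -\sum_i(y_i-y_{i-1})\sum_j\dim(E_i\cap W_j)\ \ge\ -\mu\sum_iy_i$$

for a constant $C$. Hence

$$\varphi(X)\ge(m-\mu)\sum_iy_i+\sum_i(x_i-m\log^+x_i)-C .$$

The eigenvalues therefore stay away from $0$ and $\infty$, and a limit point minimizes $\varphi$. □

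Two preliminary results are needed. The first is a standard monotone fixed point argument, of the kind used for matrix means by Lim and Pálfia (2012).

**Lemma 2.** *Suppose that $A,B>0$, $F(A)\ge A$ and $F(B)\le B$. Then $F$ has exactly one positive definite fixed point, and it lies between $A$ and $B$.*

**Proof of Lemma 2.** The map $F$ is continuous and order preserving. The $S_j$ have no common null vector. Otherwise, taking $A=I$, a common unit null vector $u$ would give $u^*F(I)^{-1}u=1/(1-\gamma)>1$.

Now take $B=I$. For $t>1$,

$$tF(tI)^{-1}-F(I)^{-1}=\frac1n\sum_j\big[\{\gamma S_j/t+(1-\gamma)I\}^{-1}-\{\gamma S_j+(1-\gamma)I\}^{-1}\big].$$

The $j$th term is positive semidefinite with kernel $\ker S_j$, so the sum is positive definite. Thus $F(tI)<tF(I)$. If $t=ch_{\max}(A)$ exceeded 1, we would have $A\le F(A)\le F(tI)<tI$, a contradiction. So $A\le B$.

The iterates of $F$ from $A$ increase and are bounded by $B$, so they converge to a fixed point. Applying the comparison just proved to two fixed points gives uniqueness. □

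**Lemma 3.** (a) *If $u^*S_ju\le K\|u\|^2$ for all $j$ and $u\perp W_j$, and $\nu(\mathcal W)\le m<h$, then $F(tI)\le tI$ for $t=K/(1-m/h)$.*

(b) *If $S_j\ge K^{-1}(I-P_{Z_j})$ for all $j$, and $\nu(\mathcal Z)\le m<n-h$, then $F(sI)\ge sI$ for $s=K^{-1}\{1-m/(n-h)\}$.*

**Proof of Lemma 3.** By scaling, take $K=1$ in each part. Put $\varepsilon=m/n$.

(a) Let $M_j=\gamma S_j+(1-\gamma)tI$, $Q_j=I-P_{W_j}$ and $\beta=\gamma+(1-\gamma)t$. The choice of $t$ gives $\beta=(1-\varepsilon)t$. For all $x,y$ we have $x^*M_j^{-1}x\ge2\operatorname{Re}(x^*y)-y^*M_jy$. Taking $y=Q_jx/\beta$ yields $M_j^{-1}\ge Q_j/\beta$. Averaging gives $F(tI)^{-1}\ge(1-\varepsilon)I/\beta=I/t$.

(b) Here $\gamma+(1-\gamma)s=1-\varepsilon$, so

$$\{\gamma S_j+(1-\gamma)sI\}^{-1}\le\frac{I}{1-\varepsilon}+\Big\{\frac1{(1-\gamma)s}-\frac1{1-\varepsilon}\Big\}P_{Z_j}.$$

The coefficient in braces is positive. Averaging gives $sF(sI)^{-1}\le\{s+\varepsilon/(1-\gamma)\}I=I$. □

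**Proof of Theorem 1.** Suppose that a minimizer exists. It is a fixed point, which we take to be $I$. Put $R_j=(1-\gamma)\{\gamma S_j+(1-\gamma)I\}^{-1}$. Then $0<R_j\le I$, $R_j$ is the identity on $\ker S_j$, and $\sum_jR_j=(n-h)I$. For any subspace $E\ne\{0\}$,

$$(n-h)\dim E=\sum_j\operatorname{tr}(P_ER_j)\ge\sum_j\dim(E\cap\ker S_j).$$

Equality would force $E\subset\ker S_j$ for all $j$. The right side would then be $n\dim E$, which is impossible. Hence $\mu(\{\ker S_j\})<n-h$.

Conversely, assume this inequality. Lemma 1 and Lemma 3(b), with $Z_j=\ker S_j$, give $A>0$ with $F(A)\ge A$. Lemma 3(a), with $W_j=\{0\}$, gives $B>0$ with $F(B)\le B$. By Lemma 2 there is a unique fixed point, which we again take to be $I$.

With $R_j$ as above, for $t>0$,

$$tF(tI)^{-1}=I+\frac{t-1}{n-h}\sum_jR_j(I-R_j)\{I+(t-1)R_j\}^{-1}.$$

Let $\theta=ch_{\min}\{\sum_jR_j(I-R_j)\}/(n-h)$, which is positive because there is no common null vector. For $t\ge1$ put $q=1+\theta(1-1/t)$. The identity, applied at $t$ and at $1/t$, gives $F(tI)\le(t/q)I$ and $F(I/t)\ge(q/t)I$. By monotonicity, $d_k=d(\Sigma_{(k)},I)$ satisfies

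$$d_{k+1}\le d_k-\log\{1+\theta(1-e^{-d_k})\}.$$

On $[0,d_0]$ the subtracted term is at least a positive multiple of $d_k$, so convergence is geometric.

By concavity of $\log|\cdot|$,

$$g(X)\le c(\Sigma)+(n-h)\big[\operatorname{tr}\{F(\Sigma)^{-1}X\}-\log|X|\big],$$

where $c(\Sigma)$ is such that equality holds at $X=\Sigma$. The right side is least at $X=F(\Sigma)$, so $g(F(\Sigma))\le g(\Sigma)$. Iterating shows that the fixed point minimizes $g$. Uniqueness and equivariance follow from those of the fixed point.

Finally, let $A$ and $B$ be the left and right sides of (2). Operator convexity of the inverse gives $\{\gamma S_j+(1-\gamma)A\}^{-1}\le\gamma S_j^{-1}+(1-\gamma)A^{-1}$, so $F(A)\ge A$. It also gives $F(B)\le n^{-1}\sum_j\{\gamma S_j+(1-\gamma)B\}=B$. Lemma 2 now yields (2). □

**Verification of the Example.** Case (i) is immediate. The inequality $\varepsilon^\dagger\ge\varepsilon^\ddagger$ follows because there are only finitely many sets of replaced indices.

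In (ii), $S_j^\dagger=A_jS_jA_j^*+N_j$, where $A_j-I$ and $N_j\ge0$ are supported on $B_j\times B_j$. Then $A_j^*u=u$ and $N_ju=0$ for $u\perp W_j$, while $A_j^*u-u\in Z_j$ for all $u$. This gives (3). The stated count equals $\nu$, which bounds $\mu$ from above, and it is attained by taking $E$ to be a coordinate axis.

In (iii), (3) is clear. Let $m=\lceil\sum_jr_j/p\rceil$. In the product of complex Grassmannians, the set $\{\mu>m\}$ is a finite union of sets of the form

$$\{\mathcal W:\ \dim(E\cap W_j)\ge d_j\text{ for all }j,\text{ for some }E\text{ of dimension }e\}.$$

Each is the projection of a projective algebraic set, and so is Zariski closed. Coordinate subspaces assigned cyclically have $\mu=m$. The closed set is therefore proper, and has measure zero. The real case follows because real points are Zariski dense and complexification cannot decrease $\mu$. □

**Proof of Theorem 2.** The minimum in (3b) is the squared distance from $S_j^{1/2}u$ to $S_j^{1/2}Z_j$. It therefore equals $u^*S_j^\circ u$, where $0\le S_j^\circ\le S_j$ and $S_j^\circ$ has kernel $Z_j'=Z_j+\ker S_j$.

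*Sufficiency.* Assume (4) and fix $K$. By Lemma 1 there are coordinates in which $\nu(\mathcal W)<h$. By (3a) and Lemma 3(a), there is one matrix $B>0$ such that $F(B)\le B$ for every contaminated sample.

Likewise there are coordinates in which $\nu(\{Z_j'\})<n-h$. In these, $S_j^\dagger\ge S_j^\circ/K\ge c(I-P_{Z_j'})$, with $c>0$ not depending on $\mathcal S^\dagger$. By Lemma 3(b), there is one matrix $A>0$ such that $F(A)\ge A$ for every contaminated sample.

Transform $A$ and $B$ back to the original coordinates. The estimate exists by Theorem 1, since $\ker S_j^\dagger\subset Z_j'$. It lies between $A$ and $B$ by Lemma 2.

*Necessity.* Suppose that the pattern is withstood. The sample $\{S_j^\circ\}$ satisfies (3), so the estimate exists there. Theorem 1 then gives the second inequality in (4).

The samples $\{S_j+tP_{W_j}\}$ also satisfy (3). Along some sequence $t\to\infty$, their estimates $\hat\Sigma_t$ converge to a positive definite matrix. Apply a congruence making this limit $I$. The samples become $\{S_j+tN_j\}$, where $N_j\ge0$ has range $W_j$. Along a subsequence,

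$$(1-\gamma)\{\gamma S_j+\gamma tN_j+(1-\gamma)\hat\Sigma_t\}^{-1}\to R_j .$$

These limits vanish on $W_j$ and satisfy

$$0\le R_j\le(1-\gamma)\{\gamma S_j+(1-\gamma)I\}^{-1},\qquad\sum_j(I-R_j)=hI. \tag{A.1}$$

Hence, for any subspace $E\ne\{0\}$,

$$h\dim E=\sum_j\operatorname{tr}\{P_E(I-R_j)\}\ge\sum_j\dim(E\cap W_j).$$

Suppose that equality holds. Then $u^*(I-R_j)u=0$ for all $u\in E$ orthogonal to $E\cap W_j$, and (A.1) gives $S_ju=0$ for these $u$. Therefore $\sum_j\dim(E\cap\ker S_j)\ge(n-h)\dim E$, contradicting the second inequality in (4). So $\mu(\mathcal W)<h$.

Finally, (5) follows from $\mu(\{Z_j'\})\le\mu(\mathcal Z)+v$. □

**Proof of Theorem 3.** (a) Take $\Sigma=I$. The estimate exists by Theorem 1, since $\ker S_j^\dagger\subset Z_j$ and $\mu(\mathcal Z)\le\nu(\mathcal Z)<n/2$. Lemmas 2 and 3, with $m=n\varepsilon$ and $h=n/2$, give

$$K^{-1}(1-2\varepsilon)I\le\hat\Sigma\le K(1-2\varepsilon)^{-1}I .$$

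(b) *Constants.* For $0<a<\varepsilon$ define

$$\kappa_0=1,\qquad(1-a)\kappa_l-a\kappa_{l-1}=1\quad(l\ge1). \tag{A.2}$$

This sequence increases to $1/(1-2a)$. Choose $a$ and $k\ge1$ so that $\log\kappa_k\ge-\log(1-2\varepsilon)-\eta$. Then choose $\delta>0$ and an integer $D$ so that

$$(1+\delta)a+2(1+1/\delta)/D\le\varepsilon. \tag{A.3}$$

*The tree.* Take the complete rooted $D$-ary tree with leaves at level $0$ and root at level $k$. Let $N\ge D$ be its number of vertices, and suppose that $n,p\ge N$. Identify the vertices with $N$ of the coordinates. Let $G$ be diagonal, with entry $\kappa_l$ at vertices of level $l$ and entry $1$ at the other coordinates.

For $i=1,\dots,D$, form a matching $\mathcal M_i$ by working down from the root. Each non-leaf vertex that is not already matched to its parent is matched to its $i$th child. Two properties follow:

- all unmatched coordinates have $G$-entry 1;
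- a given vertex is matched to its parent in at most one of the $D$ matchings.

*The sample.* For index $j$ use the matching $\mathcal M_i$ with $i\equiv j\pmod D$. Put $c=\sqrt{1-a}$ and $s=\sqrt a$. On a matched pair (parent, child) with levels $(l,l-1)$, define the column vectors

$$x=(c,\ s),\qquad w=(-s,\ c),\qquad y=(\kappa_lc,\ -\kappa_{l-1}s).$$

Then $w^*x=0$, and $y^*x=1$ by (A.2). Let $S_j^\dagger$ be block diagonal, with block $C=yy^*+ww^*$ on each matched pair and entry 1 on each unmatched coordinate. We claim that

$$\mathcal S^\dagger\in\mathcal N_{1,\varepsilon}(I)\cap\mathcal N_{1,\varepsilon}(G^2). \tag{A.4}$$

For each centre, $W_j$ and $Z_j$ will be direct sums of one line from each matched pair.

*Centre $I$.* Take the lines spanned by $w$ and by $(\kappa_{l-1}s,\kappa_lc)$, respectively. They are orthogonal to $x$ and to $y$. Condition (3a) holds because $x^*Cx=1=\|x\|^2$. Condition (3b) holds because $C\ge yy^*\ge yy^*/\|y\|^2$.

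*Centre $G^2$.* Write $G$ also for its restriction to the pair. The standardized block is $C'=G^{-1}CG^{-1}$. Take the lines spanned by $G^{-1}w=(-s/\kappa_l,\,c/\kappa_{l-1})$ and by $(s,c)$. They are orthogonal to $Gx$ and to the unit vector $y'=G^{-1}y=(c,-s)$. Condition (3a) holds because $(Gx)^*C'(Gx)=1\le\|Gx\|^2$. Condition (3b) holds because $C'\ge y'y'^*$.

*The overlap.* Since $\kappa_l\ge\kappa_{l-1}$, a unit vector on any of these four lines has squared parent coordinate at most $a$. By the Cauchy–Schwarz inequality, the projection on that line is at most

$$\operatorname{diag}\big((1+\delta)a,\ 1+1/\delta\big).$$

Each coordinate serves as a parent for at most $n$ indices $j$, and as a child for at most $\lceil n/D\rceil\le2n/D$ indices. By (A.3), all four families have $\nu\le n\varepsilon$. This proves (A.4).

By scaling, $\mathcal S^\dagger$ lies in both $\mathcal N_{K,\varepsilon}(I/K)$ and $\mathcal N_{K,\varepsilon}(KG^2)$. The distance between these centres is $2\log(K\kappa_k)$. By the triangle inequality, $T(\mathcal S^\dagger)$ is at distance at least $\log(K\kappa_k)$ from one of them. □

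**Proof of Proposition 1.** Add $t$ to one diagonal entry in each of $r$ members, choosing the channels cyclically. The multiplicity is $\lceil r/p\rceil$. For (a), take $r=n-h+1$. Every average of $h$ members then has trace at least $t/h$. For (b), take $r=n$. The determinants of all members then tend to infinity with $t$. □

**Proof of Theorem 4.** Let $\mathcal S$ be positive definite. Suppose first that $\mu=\mu(\mathcal W)>h$, and let $E$, of dimension $e$, attain the maximum in Definition 2. Let $Y_j$ be the orthogonal complement of $E\cap W_j$ in $E$.

We first bound $\mu(\{Y_j\})$. It suffices to consider subspaces $U\subset E$. Let $U$ have dimension $f$, and let $U'$ be its orthogonal complement in $E$. Then

$$\dim(U\cap Y_j)=f-\dim(E\cap W_j)+\dim(U'\cap W_j).$$

The sum over $j$ is at most $nf-\mu e+\mu(e-f)=(n-\mu)f$. Hence $\mu(\{Y_j\})<n-h$.

For $t\ge1$ put $S_j^\dagger=S_j+tP_{E\cap W_j}$, which is a $(\mathcal W,\mathcal Z,1)$-contamination of $\mathcal S$. Let $A_t=t^{-1/2}P_E+P_{E^\perp}$, and put

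$$\tilde S_j=A_tS_j^\dagger A_t=A_tS_jA_t+P_{E\cap W_j}.$$

For some $K$ not depending on $t$, we have $K^{-1}(I-P_{Y_j})\le\tilde S_j\le KI$. So $\tilde{\mathcal S}$ is a contamination of $\{I,\dots,I\}$ with zero inflation subspaces and deflation subspaces $Y_j$. By hypothesis, $T(\tilde{\mathcal S})\ge cI$ for some $c>0$ and all $t$. Equivariance gives $T(\mathcal S^\dagger)\ge cA_t^{-2}$, which is unbounded.

Suppose instead that $\mu(\mathcal Z)>n-h$. For positive definite matrices, inversion interchanges (3a) and (3b). To see this, take $S_j=I$ and $Q=I-P_{Z_j}$. Then $S_j^\dagger\ge Q/K$ and $Q(S_j^\dagger)^{-1}Q\le KQ$ both say that $(S_j^\dagger)^{-1/2}Q$ has squared operator norm at most $K$.

The first part used only positive definite samples. It therefore applies to the equivariant estimator $T(\{S_j^{-1}\})^{-1}$, with $\mathcal W$ and $\mathcal Z$ interchanged and $n-h$ in place of $h$. □
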